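# Data-Driven Factored Abstractions without Assuming Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored abstractions reduce the data and memory needed to verify an unknown stochastic system. Their existing soundness guarantee requires the noise to be independent across coordinates, which is difficult to know about an unknown system. This paper removes that assumption. From independent transition samples and known Lipschitz bounds, we construct a robust Markov decision process that is sound with a prescribed confidence for any dependence between the coordinates.

Suppose that the $n\ge2$ successor coordinates happen to split into independent blocks of size at most $b$. Neither the blocks nor $b$ need be known. On a grid with $\kappa$ cells per axis, $\widetilde O(\kappa^{\max\{b,n/2\}}/\varepsilon^2)$ samples per state-action pair then give an ambiguity set described by $O(\kappa^b)$ numbers. The set determines the transition law up to probability $2\varepsilon$ and a displacement of $O(\log\log(1/\varepsilon))$ cells. Here the dimension and the Lipschitz bounds are fixed, and the input grid is at least as fine in order as the state grid. For finite input sets, we prove lower bounds on samples and memory that match up to logarithmic factors and apply to every abstraction method.

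## 1 Introduction

A finite abstraction transfers guarantees to a stochastic system when its ambiguity sets contain the true transition probabilities. If the system is unknown, these sets must be learned. On a grid with $\kappa$ cells along each of $n$ axes, a flat model has $\kappa^n$ unknown probabilities per state-action pair.

Nazeri, Mathiesen, Soudjani and Abate [1] reduce this number to $n\kappa$ by learning a factored interval Markov decision process (fIMDP). Their soundness theorem assumes that the noise components are independent. They show that ambiguity sets consisting of product laws cannot be sound unless the kernel factorizes on the grid, and they leave open how to relax the assumption while keeping the benefits of factorization.

We answer this question with ambiguity sets that are balls around a factored law, and we use the data to certify each ball. The main obstacle is that the samples start from different points of a cell. They therefore follow a mixture, whose coordinates can be strongly dependent even when the noise is independent. We introduce a norm in which this spurious dependence can be estimated and removed with essentially no additional samples.

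Our contributions are the following. Throughout, $n\ge2$ and the Lipschitz bounds are fixed.

- **Soundness without independence.** The construction is sound for every system with the given Lipschitz bounds. When the noise has independent blocks and there are enough samples, it returns a compact and tight model (Theorem 1). It uses the data model of [1] and semidefinite programs of size polynomial in the number of cells.
- **Optimal complexity.** For a finite input set $U$, we determine, up to logarithmic factors, how many samples are needed for accuracy $\varepsilon$ in probability and $\delta$ in space (Theorem 2 and Corollary 2). For independent noise, the total is $|U|\varepsilon^{-2}\delta^{-(n+1)}$ if independence may be assumed, and $|U|\varepsilon^{-2}\delta^{-3n/2}$ if soundness must hold without it. Tightness for arbitrary noise costs $|U|\varepsilon^{-2}\delta^{-2n}$.
- **Fully correlated noise.** For fixed $\varepsilon$, a variant keeps $O(\kappa)$ memory and $\widetilde O(\kappa^{n/2})$ samples per pair when the dependence has a common cause of bounded strength (Theorem 3). This includes additive Gaussian noise with a fixed nonsingular covariance and bounded drift. This variant is not computationally efficient.

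**Paper Organization.** Section 2 reviews earlier work, and Sections 3 and 4 set up the problem. Section 5 gives the construction and its guarantees. Section 6 proves the lower bounds, and Section 7 concludes. The appendices contain a tensor estimate and the variant for correlated noise.

## 2 Related Work

Factored abstractions of known systems have been built as dynamic Bayesian networks [2] and as structured interval models, including mixtures [3]. For finite systems, robust factored models can be learned when the factorization is given [4], and an approximate factorization can be used at the price of a bias term [5]. The closest work is [1], whose setting and same-noise Lipschitz argument we adopt.

Flat data-driven abstractions need no independence [6, 7]. Gracia and Lahijanian showed that interval abstractions may remain conservative under refinement, whereas set-valued transitions avoid this [8]. Their recent data-driven construction [9] is asymptotically optimal for finite-horizon specifications, given a simulator and a bounded transition density. It estimates joint cell probabilities. Our balls use the same idea of letting the environment displace a successor to a nearby cell. Unlike [9], we certify a factored description and obtain matching upper and lower sample bounds.

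Fitting a model and estimating its error on fresh data is a classical route to confidence sets [10]. Learning in $\chi^2$ distance and then testing gives independence tests on $[\kappa]^n$ with about $\kappa^{n/2}/\varepsilon^2$ samples [11]. These tests do not cover the mixtures that arise within a cell. Neykov et al. [12] test conditional independence of scalar variables under Wasserstein smoothness, with an averaged loss. They also exploit the fact that dependence within a bin is a product of two marginal deviations.

Our norm is a discrete relative of the negative Sobolev norms used to bound transport distances [13]. The semidefinite relaxation uses the partial-transpose condition [14], and its analysis adapts the spectral certificates for random tensors in [15, 16]. The testing lower bound adapts Paninski's construction [17].

## 3 Preliminaries

We write $[\kappa]=\{1,\dots,\kappa\}$, and $\mathcal D(S)$ for the probability distributions on $S$. The symbol $|\cdot|$ denotes cardinality or the Euclidean norm, and $\|\cdot\|_{\rm op}$ is the operator norm. Inequalities, quotients and square roots of vectors are entrywise. Total variation distance is $\mathrm{TV}$, and $\chi^2(p\|q)=\sum(p-q)^2/q$.

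### 3.1 Robust Markov Decision Processes

A robust MDP has finite sets $S$ of states and $A$ of actions, and ambiguity sets $\Gamma_{s,a}\subseteq\mathcal D(S)$. After the scheduler picks an action, the environment picks a law from the ambiguity set, possibly using the history. The robust satisfaction probability of a specification is the infimum over environments.

### 3.2 Balls with a Factored Centre

Let $S=[\kappa]^n$. For $B\subseteq S$, let $B^j$ be the set of states within $\ell_\infty$ distance $j$ of $B$. Write $p\sim_j p'$ if the laws $p,p'$ can be coupled at distance at most $j$ almost surely. This implies $p(B)\le p'(B^j)$ for all $B$. For a nonnegative vector $\gamma$ and $q\in\mathcal D(S)$, define

$$
\mathrm{exc}_j(\gamma,q)=\max_{B\subseteq S}\{\gamma(B)-q(B^j)\},\qquad
\mathrm{Ball}(q,j,\varepsilon)=\{\gamma\in\mathcal D(S):\mathrm{exc}_j(\gamma,q)\le\varepsilon\}.
$$

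By Strassen's theorem [18], $\gamma$ lies in this ball exactly when it has a coupling with $q$ whose distance exceeds $j$ with probability at most $\varepsilon$.

Let $\Pi$ be a partition of $[n]$ into blocks. Its *width* is the size of its largest block. Put $S_J=[\kappa]^J$, and write $p^J$ for the marginal of $p$ on $S_J$. If $\Pi$ has width $b$, a centre $q=\bigotimes_{J\in\Pi}q_J$ is described by at most $n\kappa^b$ numbers.

## 4 Problem Statement

Consider the system $x^+=f(x,u,v)$ with $x\in X=[0,1]^n$, $n\ge2$, input $u\in U$ and noise $v$ that is i.i.d. over time. The map $f$ is measurable, and the process is stopped when it leaves $X$. Write $z=(x,u)$, and let $T(\cdot\mid z)$ be the law of $f(z,v)$. Both $f$ and the law of $v$ are unknown.

**Assumption 1 (Lipschitz dynamics).** Constants $L_X>0$ and $L_U\ge0$ are known such that, for all arguments,

$$
\max_i|f_i(x,u,v)-f_i(x',u',v)|\le L_X|x-x'|+L_U|u-u'|.
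$$

As in [1], the dataset consists of i.i.d. observations $(z,f(z,v))$. The law of $z$ is arbitrary, and $v$ is unobserved and independent of $z$. The results also hold if a fixed number of i.i.d. observations is drawn for each state-action pair.

**Definition 1 (Noise width).** A partition $\Pi$ is *valid* if, for every $z$, the vectors $(f_i(z,v))_{i\in J}$, $J\in\Pi$, are independent. The *noise width* $b$ is the least width of a valid partition.

Every system has $b\le n$. The independence assumption of [1] implies $b=1$.

An abstraction assigns to each $z\in X\times U$ a set $\mathcal G(z)$ of laws on $\mathbb R^n$, namely those whose cell probabilities lie in the corresponding ambiguity set. We measure distances between successors in $\ell_\infty$ after projecting them onto $X$.

**Definition 2 (Soundness and tightness).** The abstraction is *sound* at $z$ if $T(\cdot\mid z)\in\mathcal G(z)$. It is *$(\varepsilon,\delta)$-tight* at $z$ if every law in $\mathcal G(z)$ has a coupling with $T(\cdot\mid z)$ whose distance exceeds $\delta$ with probability at most $\varepsilon$. When no $z$ is named, the property is required at all $z$.

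Soundness implies the matching condition of [1]. Tightness is a one-step version of the approximate relations of [19], and it excludes uninformative abstractions.

**Example 1 (Marginal intervals need not be tight).** Let $x^+$ be uniform on $X$, and run the method of [1] with Lipschitz bounds $1$ and cell width $h<1/12$. Its enclosing intervals have radius greater than $h/2$, so all lower probability bounds are zero. As the sample size grows, the upper bound of each cell away from the boundary has limit at least $2h$. The ambiguity set therefore eventually contains a law supported on $[0,2/3]^n$, and it is not $(1/4,1/20)$-tight. This is an instance of the effect identified in [8].

**Problem 1.** Given the data and $\beta\in(0,1)$, construct an abstraction that is sound with probability at least $1-\beta$ under Assumption 1 alone, and that is tight and compact with as few samples as the noise width permits.

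## 5 Data-Driven Abstraction Framework

### 5.1 Abstraction

**States.** Let $\kappa\ge3$ and $h=1/(\kappa-2)$. Partition each axis into the $\kappa$ cells $(-\infty,0),[0,h),\dots,[1-h,1],(1,\infty)$. The product cells $X_s$ are indexed by $s\in S=[\kappa]^n$. Cells outside $X$ are absorbing, and below we consider only source cells inside $X$.

**Labelling.** We take the labels to be constant on cells. Otherwise, the conservative labelling of [1] can be used.

**Actions.** Partition $U$ into finitely many bounded cells $U_a$, $a\in A$, each with a representative input. Put $Z_{s,a}=X_s\times U_a$ and

$$
r=\big\lceil L_X\sqrt n+L_U\max_a\operatorname{diam}(U_a)/h\big\rceil .
$$

The integer $r$ stays bounded under refinement if the input cells are singletons or have diameter $O(h)$. In this section, $C$ and $C_1$ denote constants that depend only on $n$ and $r$.

**Transitions.** Fix $\varepsilon\in(0,1/4]$ and set

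$$
V=(2r+1)^n,\qquad \rho=\frac{\varepsilon}{8\sqrt{nV}},\qquad H=\lceil\log_2\log_2(1/\varepsilon)\rceil,
$$

$$
\bar r=(2H+1)r,\qquad \ell=\lceil\ln(4n^n|S|^2|A|/\beta)\rceil .
$$

Each ambiguity set will be either $\mathrm{Ball}(q,\bar r,\varepsilon)$ with a factored centre $q$, or all of $\mathcal D(S)$. A ball contains laws that are not products, so the necessity result of [1] does not apply to it.

**Remark 1 (Dynamic programming).** For $g:S\to[0,1]$, let $g^-(t)$ be the minimum of $g$ over $\{t\}^{\bar r}$. By the coupling description, the least expectation of $g$ over the ball lies between $q^\top g^--\varepsilon$ and $q^\top g^-$. A sound Bellman update thus needs one expectation under a factored law, and $g^-$ is shared by all pairs.

### 5.2 Learning the Ambiguity Sets from Data

Algorithm 1 summarizes the five steps for one pair $(s,a)$.

> **Algorithm 1.**
>
> Split the samples into $25\ell$ batches of size $m$ (step 1). If $m<4^{n+5}\sqrt{|S|}/\rho^2$, return $\mathcal D(S)$.
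>
> For each partition $\Pi$ of $[n]$, in order of nondecreasing width:
>
> - Use the first $\ell$ batches to compute a centre $q$ and a norm (steps 2 and 3).
> - Run $8\ell$ rounds on disjoint triples of the other batches. Each round fits a vector $F$ on one batch (step 4) and tests it on the other two (step 5).
> - If more than half of the rounds pass, *accept* $\Pi$ and return $\mathrm{Ball}(q,\bar r,\varepsilon)$.
>
> If no partition is accepted, return $\mathcal D(S)$.

#### 1) Splitting the dataset

Condition on which set $Z_{s,a}$ each sample belongs to. Let $N_{s,a}$ be the number of samples in $Z_{s,a}$, and put $m=\lfloor N_{s,a}/(25\ell)\rfloor$. Let $P_z\in\mathcal D(S)$ be the law of the successor cell from $z$. The observed successor cells are i.i.d. with law

$$
P=\int P_z\,d\mu(z),
$$

where $\mu$ is the conditional law of $z$ on $Z_{s,a}$.

**Lemma 1 (Variation within a cell).** For every $z\in Z_{s,a}$ we have $P_z\sim_rP$, and hence $P_z^J\sim_rP^J$ for every $J$. If $\Pi$ is valid and $Q=\bigotimes_{J\in\Pi}P^J$, then also $P_z\sim_rQ$ and $P\sim_rQ$.

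*Proof.* Draw $z'\sim\mu$ and apply the same independent noise to $z$ and $z'$. The successors differ by at most $rh$ in each coordinate, so their cell indices differ by at most $r$. For valid $\Pi$, the product of the block couplings couples $P_z$ with $Q$. The last claim follows by convexity. ∎

#### 2) Estimating a factored centre

Let $c_J(t)$ count the samples in the first $\ell$ batches whose $J$-component is $t$. Define

$$
q_J(t)=\frac{c_J(t)+\ell}{\ell(m+|S_J|)},\qquad \nu_J(t)=q_J(\{t\}^r),\qquad q=\bigotimes_Jq_J,\qquad \nu=\bigotimes_J\nu_J .
$$

Then $\nu(t)=q(\{t\}^r)\ge q(t)>0$ and $\nu(S)\le V$.

**Lemma 2 (Accuracy of the centre).** Suppose that $m\ge|S_J|$ for all $J\in\Pi$. With probability at least $1-2n|S|e^{-\ell}$,

$$
P^J\le4q_J\quad\text{and}\quad \chi^2(P^J\|q_J)\le60|S_J|/m\qquad\text{for all }J\in\Pi. \tag{1}
$$

*Proof.* Fix $J,t$ and put $p=P^J(t)$. By the Chernoff and Bernstein bounds, with probability at least $1-2e^{-\ell}$,

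$$
-\sqrt{2mp}\le c_J(t)/\ell-mp\le\sqrt{2mp}+1 .
$$

Since $\sqrt{2mp}\le mp/2+1$, this gives $q_J(t)\ge\max\{p/4,1/(2m)\}$. It also gives $|q_J(t)-p|\le(\sqrt{2mp}+2+|S_J|p)/m$. Therefore

$$
\frac{(q_J(t)-p)^2}{q_J(t)}\le\frac{48}m+\frac{12p|S_J|^2}{m^2}.
$$

Take a union bound and sum over $t$. ∎

#### 3) Choosing the norm

The norm discounts errors that can be repaired by moving mass a short distance. Let $E_J$ be the set of pairs $(t,t')\in S_J^2$ at distance at most $r$. Define $\nabla_J:\mathbb R^{S_J}\to\mathbb R^{E_J}$ by

$$
(\nabla_Jg)(t,t')=\sqrt{q_J(t)}\left(\frac{g(t')}{\sqrt{\nu_J(t')}}-\frac{g(t)}{\sqrt{\nu_J(t)}}\right).
$$

On a tensor product over the blocks, $\nabla_J$ acts on factor $J$ and leaves the other factors unchanged. For $\xi\in\mathbb R^S$, put $\tilde\xi=\xi/\sqrt\nu$ and

$$
\Lambda=I+\varepsilon^{-1}\sum_J\nabla_J^\top\nabla_J,\qquad \langle\xi,\xi'\rangle=\tilde\xi^\top\Lambda^{-1}\tilde\xi',\qquad \|\xi\|^2=\langle\xi,\xi\rangle .
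$$

The test uses a slightly weaker norm. Put $\nu_+=\nu+1/|S|$ and

$$
W=\operatorname{diag}(\sqrt\nu)\,\Lambda\operatorname{diag}(\sqrt\nu)+I/|S|,\qquad \|\xi\|_+^2=\xi^\top W^{-1}\xi\le\|\xi\|^2 .
$$

Expanding the factors $\nu_{J'}$ with $J'\ne J$ gives

$$
g^\top Wg=\sum_t\nu_+(t)g(t)^2+\frac1\varepsilon\sum_J\sum_{y\in S}q(y)\sum_{y'\in\{y\}^r}\big(g(y')-g(y_J,y'_{-J})\big)^2 , \tag{2}
$$

where $-J$ denotes the coordinates outside $J$. Both arguments of $g$ in the last term lie in $\{y\}^r$. The innermost sum is thus at most $4V\sum_{y'\in\{y\}^r}g(y')^2$. Since $1+4nV/\varepsilon\le\rho^{-2}$, we obtain

$$
\operatorname{diag}(\nu_+)\preceq W\preceq\rho^{-2}\operatorname{diag}(\nu_+). \tag{3}
$$

The next lemma holds for every $P$ and every outcome of step 2.

**Lemma 3 (From the norm to a ball).** If $F\ge0$, $\mathrm{exc}_r(F,q)\le\varepsilon/2$ and $\|P-F\|_+\le\rho$, then $\mathrm{exc}_{2Hr}(P,q)\le\varepsilon$.

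*Proof.* Fix $B\subseteq S$. For $1\le i\le H$, let $\alpha_i=q(B^{2ir}\setminus B^{(2i-2)r})$, and let $g_i$ be the indicator of $B^{(2i-1)r}$. This function is constant on $\{y\}^r$ unless $y\in B^{2ir}\setminus B^{(2i-2)r}$. By (2), $g_i^\top Wg_i\le V+1+nV\alpha_i/\varepsilon$.

Put $\omega=\varepsilon/64$. The Cauchy–Schwarz inequality and $\rho\sqrt{V+1}\le\varepsilon/4$ give

$$
P(B)\le F^\top g_i+\rho\sqrt{g_i^\top Wg_i}\le q(B^{2ir})+\tfrac34\varepsilon+\sqrt{\omega\alpha_i}. \tag{4}
$$

If $\sqrt{\omega\alpha_i}\le\alpha_{i+1}$ for some $i<H$, the right side of (4) is at most $q(B^{2Hr})+\frac34\varepsilon$.

Otherwise $\alpha_{i+1}<\sqrt{\omega\alpha_i}$ for all $i<H$. Starting from $\alpha_1\le1$, induction gives $\alpha_i\le\omega^{1-2^{1-i}}$. Since $H\ge1$ and $\varepsilon^{-2^{-H}}\le2$, we have $\sqrt{\omega\alpha_H}\le\omega^{1-2^{-H}}\le\varepsilon/4$. Now apply (4) with $i=H$. ∎

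#### 4) Fitting the dependence within the cell

Even for a valid partition, $P-q$ need not be small. We therefore fit an auxiliary vector $F$, which is discarded after the test. The fit uses a seminorm on tensors.

For $Y\in\mathbb R^{d_1\times d_2\times d_3}$, let $y_i\in\mathbb R^{d_2d_3}$ be its $i$-th slice. The partial transpose of a matrix on $\mathbb R^{d_2d_3}$ is $M^\Gamma_{(j,k),(j',k')}=M_{(j,k'),(j',k)}$. Define

$$
\|Y\|_\#^2=\max\Big\{\sum_iy_i^\top My_i:\ M\succeq0,\ M^\Gamma\succeq0,\ \operatorname{tr}M=1\Big\}.
$$

As a maximum of seminorms, $\|\cdot\|_\#$ is a seminorm. Let $\|Y\|_{\rm inj}$ be the largest inner product of $Y$ with a tensor product of three unit vectors. Choosing $M=uu^\top\otimes ww^\top$ shows that $\|Y\|_{\rm inj}\le\|Y\|_\#$. Appendix A proves the following estimate.

**Lemma 4 (Random tensors).** Let $d_1,d_2,d_3\le D$ and $d_1d_2d_3\le D^2$. Let $Z_1,\dots,Z_m$ be i.i.d. centred tensors with $|Z_p|^2\le mD$ whose covariance, as vectors, is at most $I$. Then $\mathbb E\|\sum_pZ_p\|_\#^2\le C_0\,mD\ln^2(2D)$ for an absolute constant $C_0$.

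Let $d=\kappa^{\max\{\operatorname{width}(\Pi),\,n/2\}}$. Start with one group per block, and merge the two smallest groups as long as at least four remain. Each merged group has at most $n/2$ coordinates. We end with three groups, some possibly empty.

For $J\ne J'$, this grouping makes each element of the image of $\nabla_J\nabla_{J'}$ a tensor of order three. Since $|E_J|\le(2r+1)^{|J|}|S_J|$, its dimensions satisfy the conditions of Lemma 4 with $D=Vd$. Order the blocks and define the seminorm

$$
\psi(\xi)=2^n\sum_{J<J'}\|\nabla_J\nabla_{J'}\Lambda^{-1}\tilde\xi\|_\# .
$$

Let $\xi^\circ$ be $\xi$ with its entries set to zero wherever $\nu(t)<1/(md)$. Let $\hat P$ be the empirical law of the first batch of the round. The fit is

$$
F=\arg\min\Big\{\tfrac12\|G-q\|^2+\psi(G-\hat P^\circ):\ 0\le G\le4^n\nu,\ \mathrm{exc}_r(G,q)\le\varepsilon/2\Big\}. \tag{5}
$$

The feasible set is compact, convex and contains $q$.

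Problem (5) is a semidefinite program of size polynomial in $|S|$. Its last constraint has a linear description by the max-flow min-cut theorem. By semidefinite duality, for $t>0$ we have $\|Y\|_\#\le t$ exactly when $\sum_iy_iy_i^\top\preceq t(tI-M^\Gamma)$ for some $M\succeq0$. A Schur complement turns this into a linear matrix inequality.

**Lemma 5 (Accuracy of the fit).** Suppose that $\Pi$ is valid, that (1) holds, and that $m\ge C_1d\varepsilon^{-2}\ln^2\kappa$ with $C_1$ large enough. Then, given $q$, we have $\|P-F\|\le\rho/2$ with probability at least $7/8$.

*Proof.* Let $Q=\bigotimes_JP^J$. By Lemma 1 and (1), both $P^J$ and $P_z^J$ are at most $4\nu_J$. Hence $P\le4^n\nu$, and the vectors $P^J/\sqrt{\nu_J}$ and $P^J_z/\sqrt{\nu_J}$ have Euclidean norm at most $2$.

*The dependence is of second order.* We first show that

$$
\langle\xi,P-Q\rangle\le\psi(\xi)\qquad\text{for all }\xi. \tag{6}
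$$

Put $\Delta^J_z=P_z^J-P^J$. Take a coupling $\pi$ of $P^J$ and $P^J_z$ supported on $E_J$, and let $w(t,t')=\pi(t,t')/\sqrt{q_J(t)}$. Then

$$
\Delta_z^J/\sqrt{\nu_J}=\nabla_J^\top w,\qquad |w|^2\le\sum_tP^J(t)^2/q_J(t)\le4 .
$$

Expand $P_z=\bigotimes_J(P^J+\Delta^J_z)$. The term with no $\Delta$ is $Q$. The terms with exactly one $\Delta$ integrate to zero under $\mu$.

Collect the remaining terms according to the first two blocks $J<J'$ that carry a $\Delta$. Each collection sums to a single tensor product. Its factors are $\Delta_z^J$ and $\Delta_z^{J'}$ at these two blocks, $P^K$ at every other block $K<J'$, and $P_z^K$ at every $K>J'$.

After division by $\sqrt\nu$, this product equals $(\nabla_J\nabla_{J'})^\top Y$ for a rank-one tensor $Y$ with $|Y|\le2^n$. Its inner product with $\xi$ is therefore at most $2^n\|\nabla_J\nabla_{J'}\Lambda^{-1}\tilde\xi\|_{\rm inj}$. Summing and integrating proves (6).

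*The remaining bias is small.* Write $P^\circ-q=(P-Q)+\zeta$, where $\zeta=(Q-q)-(P-P^\circ)$. The quantity $1+\chi^2$ is multiplicative over products. So (1), $\nu\ge q$ and $\Lambda\succeq I$ give

$$
\|Q-q\|^2\le\chi^2(Q\|q)\le e^{60nd/m}-1\le Cd/m .
$$

Since $|S|\le d^2$, we also have

$$
\|P-P^\circ\|^2\le16^n\sum_{t:\,\nu(t)<1/(md)}\nu(t)\le16^nd/m .
$$

Thus $\|\zeta\|^2\le Cd/m$. By Lemma 1, $\mathrm{exc}_r(P^\circ,q)\le\mathrm{TV}(Q,q)$, which is at most $\varepsilon/2$ for large $C_1$. Hence $P^\circ$ is feasible in (5).

*The optimality condition.* Let $\xi=P^\circ-F$. Since $F$ minimizes the convex problem (5),

$$
\langle F-q,\xi\rangle+\psi(P^\circ-\hat P^\circ)-\psi(F-\hat P^\circ)\ge0 .
$$

Together with (6) and the triangle inequality for $\psi$, this gives

$$
\|\xi\|^2=\langle P^\circ-q,\xi\rangle-\langle F-q,\xi\rangle\le2\psi(P^\circ-\hat P^\circ)+\|\zeta\|\,\|\xi\| .
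$$

Consequently $\|\xi\|^2\le4\psi(P^\circ-\hat P^\circ)+\|\zeta\|^2$.

*The sampling error gains a factor $\varepsilon$.* The positive semidefinite matrices $\nabla_J^\top\nabla_J$ act on different factors, so they commute. For eigenvalues $\lambda,\lambda'\ge0$, we have $\sqrt{\lambda\lambda'}/(1+(\lambda+\lambda')/\varepsilon)\le\varepsilon/2$. Hence

$$
\|\nabla_J\nabla_{J'}\Lambda^{-1}\|_{\rm op}\le\varepsilon/2 .
$$

Let $e_t$ be the point mass at an observation $t\sim P$. The centred vector $(e_t^\circ-P^\circ)/\sqrt\nu$ has norm at most $2\sqrt{md}$. Its covariance is at most $\operatorname{diag}(P/\nu)\preceq4^nI$. Its image under $2^{1-n}\varepsilon^{-1}\nabla_J\nabla_{J'}\Lambda^{-1}$ thus satisfies the hypotheses of Lemma 4 with $D=Vd$. It follows that $\mathbb E\psi(P^\circ-\hat P^\circ)\le C\varepsilon\sqrt{d/m}\ln\kappa$.

Combining the estimates, for large $C_1$,

$$
\mathbb E\|P-F\|^2\le C\big(\varepsilon\sqrt{d/m}\,\ln\kappa+d/m\big)\le\rho^2/32 .
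$$

Markov's inequality finishes the proof. ∎

#### 5) Testing the fit

Let $\hat P'$ and $\hat P''$ be the empirical laws of the other two batches. The round *passes* if

$$
(\hat P'-F)^\top W^{-1}(\hat P''-F)\le\rho^2/2 .
$$

**Lemma 6 (Correctness of the test).** Let $P\in\mathcal D(S)$ be arbitrary. Fix a symmetric $W$ satisfying (3) and a vector $0\le F\le\tau'\nu$, where $\tau'\ge1$. Suppose that $m\ge4^5\tau'\sqrt{|S|}/\rho^2$. If $\|P-F\|_+>\rho$, the round passes with probability at most $1/8$. If $\|P-F\|_+\le\rho/2$, it passes with probability at least $7/8$.

*Proof.* Put $\xi=P-F$, $e=\|\xi\|_+$ and $\bar e=\max\{e,\rho\}$. Let $\Sigma=\operatorname{diag}(P)-PP^\top$, and let $\sigma$ be the Frobenius norm of $W^{-1/2}\Sigma W^{-1/2}$. The statistic has mean $e^2$ and variance

$$
\frac2m\xi^\top W^{-1}\Sigma W^{-1}\xi+\frac{\sigma^2}{m^2}\le\frac{2\sigma e^2}m+\frac{\sigma^2}{m^2}.
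$$

The quantity $\sigma^2=\operatorname{tr}\big((W^{-1}\Sigma)^2\big)$ is monotone in each of its two positive semidefinite arguments. So (3) and $\nu_+\ge1/|S|$ give

$$
\sigma\le|P/\nu_+|\le|F/\nu_+|+|\xi/\nu_+|\le\sqrt{|S|}\,(\tau'+e/\rho)\le\frac{2\tau'\sqrt{|S|}\,\bar e^2}{\rho^2}\le\frac{m\bar e^2}{512}.
$$

The variance is therefore at most $3\bar e^4/512$. In either case, a wrong outcome requires a deviation of at least $\bar e^2/4$ from the mean. By Chebyshev's inequality, this has probability at most $48/512<1/8$. ∎

#### Soundness and tightness

**Theorem 1 (Soundness without independence).** There is a constant $C=C(n,r)$ with the following property. For every system satisfying Assumption 1 and every sample size, with probability at least $1-\beta$ both statements below hold for all pairs $(s,a)$.

1. $P_z\in\Gamma_{s,a}$ for every $z\in Z_{s,a}$.
2. Let $b$ be the noise width of the system. If
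$$
N_{s,a}\ge C\,\frac{\kappa^{\max\{b,n/2\}}}{\varepsilon^2}\,\ell\,\ln^2\kappa,
$$
then $\Gamma_{s,a}=\mathrm{Ball}(q,\bar r,\varepsilon)$ for a centre $q$ that factors over a partition of width at most $b$. This centre takes at most $n\kappa^b$ numbers, and the abstraction is $(2\varepsilon,(2\bar r+1)h)$-tight on $Z_{s,a}$.

*Proof.* We use one consequence of Hoeffding's inequality. If $8\ell$ independent rounds each err with probability at most $1/4$, then at least half of them err with probability at most $e^{-\ell}$. Fix a pair $(s,a)$, and imagine that the rounds are run for every partition. If $m$ is below the threshold in Algorithm 1, the output is $\mathcal D(S)$ and statement 1 is immediate. Otherwise Lemma 6 applies with $\tau'=4^n$.

*Soundness.* Fix any $\Pi$, valid or not, and condition on $q$. Suppose that $\mathrm{exc}_{2Hr}(P,q)>\varepsilon$. By Lemma 3, every feasible $F$ has $\|P-F\|_+>\rho$. By Lemma 6, $\Pi$ is then accepted with probability at most $e^{-\ell}$.

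There are at most $n^n$ partitions. Outside an event of probability $n^ne^{-\ell}$, every accepted centre therefore satisfies $\mathrm{exc}_{2Hr}(P,q)\le\varepsilon$. For all $z\in Z_{s,a}$ and $B\subseteq S$, Lemma 1 then gives

$$
P_z(B)\le P(B^r)\le q(B^{\bar r})+\varepsilon .
$$

*Acceptance.* Assume the sample bound of statement 2, and fix a valid partition of width $b$. For large $C$, the batch size meets the requirements of Algorithm 1 and of Lemmas 2, 5 and 6. On the event (1), each round passes with probability at least $3/4$. The partition is thus accepted, except with probability $(2n|S|+1)e^{-\ell}$. The first accepted partition then has width at most $b$.

*Tightness.* Any member of the ball and $P_z$ can each be coupled with $q$ at distance at most $\bar r$, except with probability $\varepsilon$. Glue the two couplings, and sample within cells from the respective conditional laws. The projected successors are within $(2\bar r+1)h$, except with probability $2\varepsilon$.

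*Union bound.* The total failure probability is at most $|S||A|(n^n+2n|S|+1)e^{-\ell}\le\beta$. ∎

**Corollary 1 (Verification and synthesis).** Under Assumption 1, the following holds with probability at least $1-\beta$, simultaneously for all initial states, schedulers and $\omega$-regular specifications. The robust satisfaction probability is a lower bound on the satisfaction probability of the system under the policy that applies the representative inputs chosen by the scheduler.

*Proof.* Given the history of cells, the law of the next cell is an average of laws $P_z$ with $z\in Z_{s,a}$. It lies in $\Gamma_{s,a}$, which is closed and convex. The cell process is therefore generated by an admissible environment. ∎

If a valid partition is known, as it is in [1], steps 3 to 5 are unnecessary.

**Proposition 1 (Known partition).** Let $\Pi$ be valid, and let $\hat P^J$ be the empirical marginals of all $N_{s,a}\ge1$ samples. With probability at least $1-\beta$, the sets

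$$
\mathrm{Ball}\Big(\bigotimes_J\hat P^J,\ r,\ \varepsilon_{s,a}\Big),\qquad \varepsilon_{s,a}=\sum_{J\in\Pi}\sqrt{\frac{|S_J|+\ell}{2N_{s,a}}},
$$

are sound and $(2\varepsilon_{s,a},(2r+1)h)$-tight on $Z_{s,a}$, for all pairs.

*Proof.* Apply Hoeffding's inequality to every subset of $S_J$. Except with probability $e^{-\ell}$, $\mathrm{TV}(P^J,\hat P^J)$ is at most the $J$-th summand. Total variation is subadditive over products, and $P_z\sim_rQ$ by Lemma 1. A union bound gives soundness, and tightness follows as in Theorem 1. ∎

In the setting of [1], this uses $n\kappa$ numbers per pair, as the fIMDP does up to a constant factor. In contrast with Example 1, it becomes arbitrarily tight as the grid is refined and the dataset grows.

## 6 Complexity Evaluation

We now show that these sample sizes cannot be improved beyond logarithmic factors. Let $U$ be finite, with one action per input. The constant $L_U$ then plays no role, and a *system* means one that satisfies Assumption 1 in $x$ with the given $L_X$.

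A *procedure* makes at most $N$ queries $z$, possibly adaptively and at random. It observes a fresh successor for each query and returns sets $\mathcal G(z)$ of any form.

**Theorem 2 (Lower bounds).** There is $c=c(n,L_X)>0$ such that the following hold for $\varepsilon\le1/8$ and $\delta\le1/32$.

1. Fix a partition $\Pi$ of width $b$. Suppose that, whenever $\Pi$ is valid, the output is sound and $(\varepsilon,\delta)$-tight with probability at least $3/4$. Then $N\ge c|U|\delta^{-n-b}\varepsilon^{-2}$. Moreover, any encoding of the successful outputs needs at least $c|U|\delta^{-n-b}$ bits in the worst case.
2. Suppose that the output is sound with probability at least $3/4$ for every system, and $(\varepsilon,\delta)$-tight with probability at least $3/4$ for every system with independent noise. Then $N\ge c|U|\delta^{-3n/2}\varepsilon^{-2}$.

*Proof.* *A family of systems.* For each input, take a grid in $X$ with spacing $2\delta/L_X$. This gives $M\ge|U|(L_X/(2\delta))^n$ sites $z_j=(x_j,u_j)$. The bumps

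$$
\phi_j(x,u)=\mathbf 1\{u=u_j\}\,(\delta-L_X|x-x_j|)_+
$$

are positive on disjoint sets. Every signed sum of them is $L_X$-Lipschitz in $x$.

Let $K=\lfloor1/(4\delta)\rfloor\ge8$, and let $y$ be uniform on $\{2\delta,6\delta,\dots,(4K-2)\delta\}^n$. Given $y$, draw $\eta^1,\dots,\eta^M\in\{\pm1\}^n$ with independent entries. All entries are fair, except that $\eta^j_1$ has mean $\theta_j(y)$. Define

$$
f(z,v)=y+\sum_j\phi_j(z)\eta^j,\qquad v=(y,\eta^1,\dots,\eta^M).
$$

A response at a point where $\phi_j>0$ is a function of $(y,\eta^j)$. At $z_j$ itself, the response determines $(y,\eta^j)$, and its possible values lie in $X$ at mutual distance at least $2\delta$. Two such laws therefore admit a coupling as in Definition 2 only if their total variation distance, which is $\frac12\mathbb E|\theta_j(y)-\theta'_j(y)|$, is at most $\varepsilon$. The *null system* $\theta\equiv0$ has independent noise.

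*Statement 1.* Relabel the coordinates so that $\{1,\dots,b\}\in\Pi$. Let $\theta_j(y)=8\varepsilon\sigma_{j,y_1,\dots,y_b}$, where $\sigma$ is a uniform vector of $R=MK^b\ge8$ signs. The partition $\Pi$ is valid for every $\sigma$.

From the output, choose a sign vector $\hat\sigma$ whose laws at all sites belong to the sets $\mathcal G(z_j)$, if one exists. On success it exists by soundness. By tightness, it differs from $\sigma$ in at most $R/8$ positions. Any fixed vector is this close to $\sigma$ with probability at most $e^{-9R/32}$, by Hoeffding's inequality.

Each response has Kullback–Leibler divergence at most $64\varepsilon^2$ from the null response. By the chain rule, the mutual information between $\sigma$ and the transcript is at most $64\varepsilon^2N$. Fano's inequality gives

$$
64\varepsilon^2N\ge\tfrac34\cdot\tfrac9{32}R-\ln2\ge R/10 .
$$

If the successful outputs have encodings of at most $k$ bits, they yield fewer than $2^{k+1}$ vectors $\hat\sigma$. Then $3/4\le2^{k+1}e^{-9R/32}$, so $k\ge R/10$.

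*Statement 2.* Under the null system, some bump $j$ receives at most $N/M$ queries in expectation. With probability at least $0.9$, it receives at most $m_0=\lfloor10N/M\rfloor$.

Consider the alternatives with $\theta_j(y)=4\varepsilon\sigma_y$ and all other biases zero, where $\sigma$ ranges over vectors of $K^n$ signs. Their laws at $z_j$ are at total variation distance $2\varepsilon$ from the null law. Let $\mathcal E$ be the event that bump $j$ receives at most $m_0$ queries and that $\mathcal G(z_j)$ contains none of these alternative laws. By tightness, $\mathcal E$ has probability at least $0.65$ under the null system. By soundness, it has probability at most $0.25$ under every alternative.

The event $\mathcal E$ is determined by $m_0$ independent copies of $(y,\eta^j)$ and by further randomness whose law is the same for all these systems. Average the law of these copies over uniform $\sigma$. The average is at total variation distance at least $0.4$ from the null law, so its $\chi^2$ divergence is at least $0.64$. With independent uniform $\sigma,\sigma'$, this gives

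$$
1.64\le\mathbb E\Big(1+\frac{16\varepsilon^2}{K^n}\sum_y\sigma_y\sigma'_y\Big)^{m_0}\le\cosh\Big(\frac{16\varepsilon^2m_0}{K^n}\Big)^{K^n}\le\exp\Big(\frac{128\varepsilon^4m_0^2}{K^n}\Big).
$$

Hence $m_0\ge K^{n/2}/(17\varepsilon^2)$ and $N\ge MK^{n/2}/(170\varepsilon^2)$. ∎

**Corollary 2 (Optimal complexity).** Fix $n\ge2$, $L_X$ and $\beta\le1/4$. Let $U$ be finite, $\varepsilon\le1/8$ and $\delta\le1/32$. Table 1 gives the optimal cost of an $(\varepsilon,\delta)$-tight abstraction at confidence $1-\beta$, up to factors polylogarithmic in $|U|$, $1/\delta$ and $1/\varepsilon$.

**Table 1.** Optimal complexity. Memory is measured on the systems for which tightness is required.

| Sound for | Tight for | Total samples | Memory |
|---|---|---|---|
| a known valid partition of width $b$ | the same systems | $\lvert U\rvert\,\delta^{-n-b}\varepsilon^{-2}$ | $\lvert U\rvert\,\delta^{-n-b}$ |
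| all systems | noise width at most $b$ | $\lvert U\rvert\,\delta^{-n-\max\{b,n/2\}}\varepsilon^{-2}$ | $\lvert U\rvert\,\delta^{-n-b}$ |

*Proof.* The lower bounds follow from Theorem 2. For the upper bounds, apply Proposition 1 or Theorem 1 with radius $\varepsilon/4$ and $h=1/\lceil(2\bar r+1)/\delta\rceil$, sampling all pairs equally. Then $\kappa=O(H/\delta)$. Rounding each stored probability to $O(\log(\kappa/\varepsilon))$ bits moves the centre by at most $\varepsilon/4$ in total variation. Enlarging the radius to $\varepsilon/2$ preserves soundness and gives the required tightness. ∎

**Remark 2 (The value of prior knowledge).** For $b\ge n/2$, knowing the partition saves at most logarithmic factors. In particular, for planar systems, the independence assumption of [1] can be dropped at only logarithmic cost in samples. For $n\ge3$, dropping it costs a factor of about $\delta^{1-n/2}$, and no method avoids this.

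## 7 Conclusion & Future Work

Soundness of a data-driven factored abstraction need not rest on an independence assumption. The factorization can be found and certified from the data, with optimal sample and memory requirements up to logarithmic factors for fixed dimension and finite input sets.

The results concern rates. Our constants grow at least exponentially with $n$, and Algorithm 1 returns an uninformative set below its sample threshold. We report no experiments and claim no advantage at the sample sizes used in [1]. The auxiliary fit also needs working memory polynomial in $|S|$, although it is not stored. Since the balls allow every transition, the specifications shown to be trivial in [1, Appendix B] remain so.

Natural next steps are smaller constants, an efficient version of Appendix B below, and learning which state variables influence each block.

## Appendix A. The Random Tensor Estimate

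Here $C$ denotes an absolute constant and $\lambda=\ln(2D)$. We use the following consequence of [20, Theorem I]. Let $A_p$ be independent centred random matrices with both dimensions at most $D^2$ and with $\|A_p\|_{\rm op}\le L$. Let $v$ bound the operator norms of $\sum_p\mathbb EA_pA_p^\top$ and $\sum_p\mathbb EA_p^\top A_p$. Then

$$
\Big(\mathbb E\Big\|\sum_pA_p\Big\|_{\rm op}^2\Big)^{1/2}\le C\big(\sqrt{\lambda v}+\lambda L\big). \tag{7}
$$

*Proof of Lemma 4.* Put $\alpha=\mathbb E\|\sum_pZ_p\|_\#^2$, which is finite. Let $G_p=\sum_iz_{p,i}z_{p,i}^\top$, where the $z_{p,i}$ are the slices of $Z_p$. For tensors $Z,Y$, let $\Phi(Z,Y)=(\sum_iz_iy_i^\top)^\Gamma$, so that

$$
\Phi(Z,Y)_{(j,k),(j',k')}=\sum_iZ_{ijk'}Y_{ij'k}.
$$

Partial transposition preserves traces and Frobenius inner products. In the definition of $\|\cdot\|_\#$, both $M$ and $M^\Gamma$ are positive semidefinite with trace one. Hence

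$$
\alpha\le\mathbb E\Big\|\sum_pG_p\Big\|_{\rm op}+\mathbb E\Big\|\sum_{p\ne p'}\Phi(Z_p,Z_{p'})\Big\|_{\rm op}. \tag{8}
$$

*Diagonal terms.* We have $\mathbb EG_p\preceq d_1I$ and $0\preceq G_p\preceq mD\,I$, so $\mathbb EG_p^2\preceq mD^2I$. Centring and applying (7) bounds the first term of (8) by $C\lambda mD$.

*Decoupling.* Let $\mathcal I$ be a uniformly random subset of $[m]$, and put $Y=\sum_{p\notin\mathcal I}Z_p$. Then

$$
\sum_{p\ne p'}\Phi(Z_p,Z_{p'})=4\,\mathbb E_{\mathcal I}\sum_{p\in\mathcal I}\Phi(Z_p,Y).
$$

It suffices to bound the inner sum for a fixed $\mathcal I$. Given $Y$, its terms are independent and centred.

For $g\in\{2,3\}$, let $Y_{(g)}$ be the matrix whose rows are indexed by mode $g$ of $Y$ and whose columns are indexed by the other two modes. The covariance bound lets us apply (7) to this matrix with $v=mD^2/d_g$ and $L=\sqrt{mD}$. This, and Jensen's inequality, respectively give

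$$
d_g\,\mathbb E\|Y_{(g)}\|_{\rm op}^2\le C\lambda^2mD^2,\qquad \mathbb E\|Y\|_{\rm inj}^2\le\alpha. \tag{9}
$$

*Size of one term.* For $u,w\in\mathbb R^{d_2\times d_3}$, regarded as vectors,

$$
u^\top\Phi(Z,Y)w=\sum_{i,j,k'}Z_{ijk'}\Big(\sum_{j',k}Y_{ij'k}w_{j'k'}u_{jk}\Big).
$$

For fixed $j,k'$, the squares of the brackets sum over $i$ to at most $\|Y\|_{\rm inj}^2|w_{\cdot k'}|^2|u_{j\cdot}|^2$. By the Cauchy–Schwarz inequality,

$$
\|\Phi(Z_p,Y)\|_{\rm op}\le\sqrt{mD}\,\|Y\|_{\rm inj}.
$$

*Variance of one term.* Given $Y$, the covariance bound yields

$$
\mathbb E|\Phi(Z_p,Y)^\top u|^2\le\sum_{j',k'}\sum_{i,j}\Big(\sum_kY_{ij'k}u_{jk}\Big)^2\le d_3\|Y_{(3)}\|_{\rm op}^2|u|^2 .
$$

In the same way, $\mathbb E|\Phi(Z_p,Y)w|^2\le d_2\|Y_{(2)}\|_{\rm op}^2|w|^2$.

*Conclusion.* Apply (7) conditionally on $Y$, and then use (9). With (8), this gives

$$
\alpha\le C\big(\lambda^{3/2}mD+\lambda\sqrt{mD\,\alpha}\big).
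$$

Solving for $\alpha$ yields $\alpha\le C_0\lambda^2mD$. ∎

## Appendix B. Noise with a Common Cause

A system of noise width $n$ may still admit a compact abstraction if the centre is allowed to be a mixture of products.

**Definition 3 (Common cause).** The system has a *common cause with ratio $\tau\ge1$* on the grid if every $P_z$ is a mixture of product laws $\bigotimes_i\gamma_i$ with $\gamma_i\le\tau P_z^{\{i\}}$ for all $i$.

**Example 2 (Correlated Gaussian noise).** Let $x^+=g(z)+v$, where $g$ is bounded and Lipschitz, and $v$ is Gaussian with covariance $\Sigma\succeq\sigma^2I$ for some $\sigma>0$. The successor law is a mixture of Gaussians with covariance $\sigma^2I$. Each factor gives a bounded cell mass at most $h/\sigma$.

For some $c>0$ independent of $z$ and $h$, each true marginal gives every bounded cell mass at least $ch$ and each half-line mass at least $c$. Definition 3 therefore holds with a ratio that does not depend on the grid.

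**Theorem 3 (Common cause).** For each $\tau\ge1$, there is a procedure with the following guarantee, where $C=C(n,r,\tau)$. For every system satisfying Assumption 1, with probability at least $1-\beta$:

1. The abstraction is sound.
2. Suppose that the system has a common cause with ratio $\tau$. Then every pair with
$$
N_{s,a}\ge C\ell\,(\kappa^{n/2}\varepsilon^{-2}+\kappa\varepsilon^{-4})
$$
receives a set $\mathrm{Ball}(q',r,\varepsilon)$, where $q'$ is an average of at most $C\varepsilon^{-2}$ product laws. This centre takes at most $Cn\kappa\varepsilon^{-2}$ numbers, and the set is $(2\varepsilon,(2r+1)h)$-tight.

*Proof.* We combine our test with a standard convex aggregation argument (compare [22]) and Maurey's sampling argument [21].

*Construction.* Perform steps 1 and 2 with the partition into singletons, and put $\tau'=(4\tau)^n$. Return $\mathcal D(S)$ if $m<4^5\tau'\sqrt{|S|}/\rho^2$.

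The polytope $\{\gamma_i\in\mathcal D([\kappa]):\gamma_i\le4\tau\nu_{\{i\}}\}$ is nonempty. It has at most $3^\kappa$ vertices, because all but at most one coordinate of a vertex lie at a bound. Let $\mathcal V$ be the set of products of such vertices, and let $\mathcal K$ be its convex hull. Every member of $\mathcal K$ is at most $\tau'\nu$. Write $\langle\xi,\xi'\rangle_0=\sum\xi\xi'/\nu$, with norm $\|\cdot\|_0$.

Let $\hat P$ be the empirical law of $\ell$ fresh batches. Choose $G\in\mathcal K$ to minimize $\max_{\gamma\in\mathcal V}|\langle G-\hat P,\gamma\rangle_0|$.

Put $k=\lceil16\tau'/\rho^2\rceil$. Every $\gamma\in\mathcal V$ has $\|\gamma\|_0^2\le\tau'$. An average of $k$ independent members of $\mathcal V$ with mean $G$ thus has expected squared distance at most $\tau'/k$ from $G$. We can therefore choose such an average $q'$ with $\|q'-G\|_0\le\rho/4$.

Run step 5 on $8\ell$ fresh pairs of batches, with $F=q'$ and $W=\operatorname{diag}(\nu_+)$. Return $\mathrm{Ball}(q',r,\varepsilon)$ if more than half of the tests pass, and $\mathcal D(S)$ otherwise.

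*Soundness.* By Lemma 6, except with probability $e^{-\ell}$, acceptance implies $\|P-q'\|_+\le\rho$. Then $\mathrm{TV}(P,q')\le\rho\sqrt{V+1}\le\varepsilon$. Lemma 1 places every $P_z$ in the ball.

*Acceptance.* Assume the hypotheses of statement 2. On the event (1), we have $P_z^{\{i\}}\le4\nu_{\{i\}}$, and hence $P\in\mathcal K$. The functions $\gamma/\nu$, $\gamma\in\mathcal V$, take values in $[0,\tau']$. By Hoeffding's inequality, except with probability $e^{-\ell}$,

$$
\max_{\gamma\in\mathcal V}|\langle P-\hat P,\gamma\rangle_0|\le\eta:=\tau'\sqrt{\frac{2n\kappa+\ell}{2\ell m}} .
$$

By the choice of $G$, we then have $|\langle G-P,\gamma\rangle_0|\le2\eta$ for all $\gamma\in\mathcal K$. Taking $\gamma=G$ and $\gamma=P$ gives $\|G-P\|_0^2\le4\eta$.

For large $C$, this is at most $\rho^2/16$. Hence $\|P-q'\|_+\le\|P-q'\|_0\le\rho/2$, and Lemma 6 gives acceptance except with probability $e^{-\ell}$.

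The total failure probability is at most $|S||A|(2n|S|+3)e^{-\ell}\le\beta$. Tightness follows as in Theorem 1. ∎

Independent noise has a common cause with ratio $1$. By Theorem 2, for fixed $\varepsilon\le1/16$ and finite $U$, neither the sample exponent $n/2$ nor the memory exponent $1$ in Theorem 3 can be reduced.
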